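# A Square-Root Law for Affine-Coupled Convex Optimization in Open Networks with Independent Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many bits are needed to keep a convex resource allocation near-optimal while agents join and leave. At most $N$ agents are active in expectation. They have arbitrary private convex costs and bounded use of $m$ shared resources, and a permanent node with a Lipschitz cost coordinates them and covers the imbalance. Agents participate independently, each switching at a rate of at most $1/N$ times the variance of its status. The total cost must be within an additive $\varepsilon$ of the current optimum in every time slot. For $N^{-1/2}\le\varepsilon\le c\sqrt N$, with $c$ an absolute constant, we determine the optimal expected number of bits per slot up to a factor polynomial in $m$ and $\log N$. It is $\sqrt N/\varepsilon$ when the participation probabilities are constant in time, and $N^{3/4}/\sqrt\varepsilon$ when they may drift. One deterministic algorithm attains both rates without smoothness, strong convexity or knowledge of the participation law. The lower bounds hold for every protocol in which agents revise their decisions only on receiving a message.

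## 1. Introduction

Vehicles at a charging site, devices in a microgrid and jobs in a computing cluster share resources with a population that keeps changing. Each arrival or departure perturbs the coupling constraints, and in general it moves the optimal decision of every other agent. Solving the problem again involves the whole network. Ignoring the event leaves an imbalance as large as one agent's demand. We ask how much of the network has to react.

**Existing Literature.** Du et al. (2026) combine proximal Jacobian ADMM with quantized consensus to solve affine-coupled convex problems on a fixed digraph, and they name open networks as a direction for future work. Three lines of research bear on that direction.

- **Optimization in open networks.** Monnoyer de Galland et al. (2024) analyze random coordinate descent under agent replacements, for smooth and strongly convex costs. Doan (2026) treats time-varying allocation of a scalar resource. Hu et al. (2026) give quantized averaging algorithms for open digraphs.
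- **Bit complexity of static problems.** This subject begins with Tsitsiklis and Luo (1987). Bounds for many nodes appear in Vempala et al. (2020), Alistarh and Korhonen (2020) and Ghadiri et al. (2024). At high accuracy, solving a single instance costs a number of bits at least linear in the number of nodes.
- **Savings from random inputs.** Liu et al. (2012) track a non-monotone sum of random updates with sublinear communication. Caponnetto and Rakhlin (2006) show that the almost-minimizers of an empirical risk cluster together when the tolerance is below the scale of the sampling noise.

To our knowledge, no earlier work maintains a general convex allocation to a constant *total* error with sublinear communication per event, or identifies the optimal rate.

**Main Contributions.** We work with bounded resource use, a permanent coordinating node and independent participation (Assumptions 1–3). Time is divided into slots, each containing at most one event in expectation. For $N^{-1/2}\le\varepsilon\le c\sqrt N$, Theorems 1 and 2 give the following rates, which are tight up to a factor polynomial in $m$ and $\log N$.

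| Participation | Expected bits per slot |
|---|---|
| independent, constant probabilities | $\sqrt N/\varepsilon$ |
| independent, drifting probabilities | $N^{3/4}/\sqrt\varepsilon$ |
| arbitrary, with $O(N)$ active agents and $\varepsilon\le1/16$ | $N$ |

The error $\varepsilon$ refers to the sum of all costs, so the error per agent is of order $\varepsilon/N$. The upper bounds cover linear programs, kinks and hard local constraints, and they involve no condition number. Session lengths need not be memoryless. Accuracy holds on every sample path, and randomness enters only the bit count.

The proof has two ingredients. The first is a hierarchy of reserves. A suitably chosen $2^{-k}$ fraction of the agents can absorb any imbalance whose value varies little over the prices that are $2^k\varepsilon$-optimal (Lemma 1). The selection of these agents uses the vertex argument behind the Shapley–Folkman lemma (Starr, 1969), and the hierarchy resembles the logarithmic method of Bentley and Saxe (1980).

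The second ingredient shows that independent participation makes these price sets thin on average, whatever the costs are (Lemma 2). This is a quantitative counterpart of the phenomenon found by Caponnetto and Rakhlin (2006). Its proof adapts the identity between stability and generalization (Bousquet and Elisseeff, 2002), whose form for Gibbs measures appears in Aminian et al. (2021).

## 2. Notation and Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\Lambda$ is the ball of radius 3 about the origin of $\mathbb R^m$. The symbol $\tilde O(\cdot)$ hides a factor polynomial in $m$ and $\log N$ that depends on nothing else. Throughout, $N\ge2$ and $N^{-1/2}\le\varepsilon\le N^{1/2}$. We set
$$
L=\lceil\log_2N\rceil+1,\qquad \eta_k=2^{k-1}\varepsilon\ \ (0\le k<L),\qquad \rho=\frac{\eta_0}{2L},\qquad \mu=(10Nm)^{-10}.
$$

**Quantization.** Resource vectors and mixing weights are rounded down entrywise to multiples of $\Delta=\mu^3$. Every transmitted number has $\tilde O(1)$ bits.

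**Ellipsoid Method.** We use two results from Grötschel et al. (1988, Chapter 4).

1. A convex function given by an approximate-value oracle can be minimized over a ball to any accuracy $\delta$.
2. Suppose a convex body is given by a weak membership oracle, an inner ball and an outer ball. Then one can find an ellipsoid that contains the body and that lies inside it after shrinking by a factor $O(m^{3/2})$ about its center.

Both procedures are deterministic. They run in oracle time polynomial in $m$ and in the binary length of $\delta$ and of the balls.

## 3. Problem Formulation and Regularized Dual

### 3.1 Resource Allocation in an Open Network

The network consists of a permanent node 0 and a finite pool $\mathcal P$ of potential agents, which may be arbitrarily large. Let $\sigma_i(t)\in\{0,1\}$ indicate whether agent $i$ is active in slot $t=0,1,\dots$. Write $V(t)$ for the active set and $V^+=V\cup\{0\}$. The problem in slot $t$ is
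$$
\min\ f_0(x_0)+\sum_{i\in V(t)}f_i(x_i)\qquad\text{s.t.}\qquad x_0+\sum_{i\in V(t)}(A_ix_i-b_i)=0\in\mathbb R^m. \tag{1}
$$
The data $(f_i,A_i,b_i)$ are private to agent $i$. The slack $x_0$ takes the value that the constraint dictates. The agents' decisions are *$\varepsilon$-optimal* if the resulting cost exceeds the optimum of (1) by at most $\varepsilon$.

Problem (1) covers the formulation without slack. Take $f_0=\|\cdot\|$, and suppose that the problem without slack has a multiplier of norm at most $1/2$. Then $\varepsilon$-optimal decisions exceed its optimal cost by at most $\varepsilon$ and have residual at most $2\varepsilon$.

### 3.2 Regularized Dual

Under Assumption 2 below, let $g_i(y)=\min\{f_i(x):A_ix-b_i=y\}$ and define
$$
\phi_i(\lambda)=\max_y\Big\{\lambda^\top y-g_i(y)-\tfrac\mu2\|y\|^2\Big\},\qquad
\phi_0(\lambda)=\max_y\Big\{\lambda^\top y-f_0(y)-\tfrac\mu2\|y\|^2\Big\}+\tfrac\mu2\|\lambda\|^2 .
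$$
After shifting the costs by constants, all these functions vanish at the origin. The *response* of agent $i$ to the price $\lambda$ is $\nabla\phi_i(\lambda)$, implemented by a cheapest corresponding $x_i$. It has norm at most 1 and is $(1/\mu)$-Lipschitz in $\lambda$. The conjugates $G_i=\phi_i^*$ satisfy
$$
G_i=g_i+\tfrac\mu2\|\cdot\|^2\quad(i\in\mathcal P),\qquad f_0-\tfrac\mu2\le G_0\le f_0+\tfrac\mu2\|\cdot\|^2. \tag{2}
$$

The function $\Phi_V=\sum_{i\in V^+}\phi_i$ is smooth and $\mu$-strongly convex. Let $\lambda^\circ$ be its minimizer, and put $y_i^\circ=\nabla\phi_i(\lambda^\circ)$ for all $i\in\mathcal P\cup\{0\}$. The near-optimal price sets and their widths are
$$
\mathcal K_\tau=\{\lambda:\Phi_V(\lambda)\le\Phi_V(\lambda^\circ)+\tau\},\qquad
w_\tau(s)=\max_{\lambda,\lambda'\in\mathcal K_\tau}s^\top(\lambda-\lambda').
$$
For $\|\lambda\|\ge2$, the radial derivative of $\Phi_V$ is at least $1/\mu-|V|$. Hence $\mathcal K_\tau\subset\Lambda$ and $w_\tau(s)\le6\|s\|$ whenever $|V|\le10N$ and $\tau\le N^2$.

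We also use the nonnegative convex functions
$$
r_i(y)=G_i(y)-\lambda^{\circ\top}y+\phi_i(\lambda^\circ),\qquad
\mathcal D_i(\lambda)=\phi_i(\lambda)-\phi_i(\lambda^\circ)-y_i^{\circ\top}(\lambda-\lambda^\circ).
$$
They satisfy $r_i(y_i^\circ)=0$ and $\sum_{i\in V^+}\mathcal D_i=\Phi_V-\Phi_V(\lambda^\circ)$.

## 4. Tiered Reserves with Quantized Communication

**Assumption 1.** Node 0 can exchange bit strings with every active agent and is notified of arrivals and departures. A slot may contain several exchanges. An agent that remains active changes its decision only in a slot in which it receives a message. All nodes know $N$, $m$ and $\varepsilon$.

**Assumption 2.** For each $i\in\mathcal P$, the cost $f_i$ is closed, proper and convex. Its domain is bounded, and $\|A_ix-b_i\|\le1$ on that domain. The cost $f_0:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz.

**Assumption 3.** The processes $\sigma_i(\cdot)$, $i\in\mathcal P$, are mutually independent. The probabilities $p_i(t)=\mathbb P(\sigma_i(t)=1)$ satisfy
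$$
\sum_ip_i(t)\le N,\qquad \mathbb P\big(\sigma_i(t+1)\ne\sigma_i(t)\big)\le\frac{p_i(t)(1-p_i(t))}{N}.
$$
Participation is called *steady* if each $p_i(t)$ is constant in $t$.

Assumption 3 requires neither identical agents nor the Markov property. For example, the switching bound holds for any stationary on/off process with $p_i\le1/2$ and mean session length at least $4N$ slots. A large pool with small $p_i$ models a stream of newcomers, and $p_i=1$ models a permanent agent.

### 4.1 Algorithm Development

The algorithm works in *epochs*. Each epoch opens with a survey of all active agents (Algorithm 2), which fixes a price and appoints $L$ tiers of reserves. Higher tiers have fewer members and can absorb less. In each later slot, Algorithm 1 calls on the highest tier that can restore the balance.

Let $H$ be the largest power of two not exceeding $N$. An epoch that starts in slot $t_0$ lasts $\gcd(t_0,H)$ slots unless it is aborted.

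A slot with $|V(t)|>10N$ is *crowded*. In a crowded slot, the current epoch is aborted and Step 1 of Algorithm 2 is run with $|V(t)|$ in place of $N$. The next uncrowded slot starts a new epoch.

---

**Algorithm 1. Tiered Reserve Allocation (one epoch)**

**Initialization.** Run Algorithm 2 on $V(t_0)$. Set $\mathcal A=V^+(t_0)$ and all coefficients $\alpha_s=0$.

**Iteration.** In each later slot $t$ of the epoch:

1. Remove departed agents from $\mathcal A$. Each arriving agent receives $\hat\lambda$, adopts its response, and reports the quantized response $\hat y_i$. Arriving agents do not enter $\mathcal A$.
2. Node 0 computes
$$
S(t)=\sum_{i\in V^+(t)}\hat y_i,\qquad U_s=\sum_{i\in\mathcal A}\theta_i^s\hat u_i^s,\qquad R_k=S(t)+\frac1L\sum_{l<k}\sum_{s\in\mathcal S_l}\alpha_sU_s .
$$
3. Abort, and start a new epoch in the same slot, if either
   - (a) $\|R_k\|_{(k)}>\rho$ for every $k$, or
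   - (b) $\|U_s-2^{-k}s\|_{(k)}>\eta_0/2$ for some $k$ and some $s\in\mathcal S_k$.
4. Otherwise take the largest $k$ with $\|R_k\|_{(k)}\le\rho$. Choose a probability vector $(\alpha_s)_{s\in\mathcal S_k}$ with $\sum_{s\in\mathcal S_k}\alpha_sU_s=-LR_k$. Set $\alpha_s=0$ in all tiers above $k$.
5. Send the quantized weights $\omega_i^s=\alpha_s\theta_i^s/L$ to the agents of $\mathcal A$ that belong to tiers $k,\dots,L-1$.

**Output.** Each agent in $\mathcal A$ implements a convex combination of its surveyed responses. It puts weight $\omega_i^s$ on the response indexed by $s$ and the remaining weight on its response to $\hat\lambda$.

---

**Algorithm 2. Survey of the active set $V$**

1. Compute $\hat\lambda$ within $\mu^2/2$ of $\lambda^\circ$. Each agent adopts its response to $\hat\lambda$ and reports the quantized response $\hat y_i$. Set $\hat y_0=-\sum_{i\in V}\hat y_i$.
2. For each $k$, compute an invertible rational matrix $M_k$ such that the norm $\|s\|_{(k)}=\|M_ks\|_1$ satisfies
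$$
w_{\eta_k}(s)\le\|s\|_{(k)}\le\chi\,w_{\eta_k}(s),\qquad \chi=O(m^2). \tag{3}
$$
Let $\mathcal S_k$ be the $2m$ vertices of $\{s:\|s\|_{(k)}\le\eta_k\}$. We treat the $\mathcal S_k$ as disjoint index sets.
3. For $s\in\mathcal S_k$, define $\lambda_s$ by $\nabla\Phi_V(\lambda_s)=s$, and let $u_i^s=\nabla\phi_i(\lambda_s)-y_i^\circ$. Announce $\lambda_s$ to accuracy $\mu^2/2$. The quantized responses give approximations $\hat u_i^s$ of $u_i^s$. Set $\hat u_0^s=s-\sum_{i\in V}\hat u_i^s$.
4. For $s\in\mathcal S_k$, choose a vertex $\theta^s$ of the polytope of all $\theta\in[0,1]^{V^+}$ with
$$
\sum_{i\in V^+}(\theta_i-2^{-k})\,\big(\hat u_i^s,\ \|\hat u_i^s\|_{(k)},\ 1\big)=0. \tag{4}
$$
*Tier $k$* consists of the nodes with $\theta_i^s>0$ for some $s\in\mathcal S_k$.

---

All choices in a survey follow fixed rules, so its outcome is a function of $V$. The hatted vectors differ from the exact ones by $O(\mu)$ for an agent and by $O(N\mu)$ for node 0.

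### 4.2 Accuracy and Communication Analysis

The first lemma describes the reserves.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $|V|\le10N$. Algorithm 2 uses $\tilde O(N)$ bits, and $(\hat\lambda,M_0,\dots,M_{L-1})$ has binary length $\tilde O(1)$. For every $k$ and $s\in\mathcal S_k$:

- (a) $0\le r_i(y_i^\circ+u_i^s)\le(\lambda_s-\lambda^\circ)^\top u_i^s$ for all $i\in V^+$. Moreover $\lambda_s\in\mathcal K_{\eta_k}$ and $(\lambda_s-\lambda^\circ)^\top s\le\eta_k$.
- (b) $\sum_{i\in V^+}\|\hat u_i^s\|_{(l)}=\tilde O(\eta_l)$ for every $l\ge k$.
- (c) Tier $k$ has $\tilde O(N/2^k)$ members.

*Proof.* See Appendix A. ∎

The second lemma takes the place of a curvature assumption.

**Lemma 2.** Let Assumption 2 hold. Let $V$ contain each $i\in\mathcal P$ independently with probability $p_i$, where $\sum_ip_i\le N$. For $0<\tau\le N^2$,
$$
\mathbb E\Big[\mathbf 1_{\{|V|\le10N\}}\sum_{i\in V}(1-p_i)\min\{w_\tau(y_i^\circ)^2,\tau^2\}\Big]=O\big(m^3\tau\sqrt N\big).
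$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $N^{-1/2}\le\varepsilon\le N^{1/2}$. For every sequence of arrivals and departures, the decisions of Algorithm 1 are $\varepsilon$-optimal at the end of every slot. If Assumption 3 also holds, the expected number of bits sent in the first $T\ge N$ slots is
$$
T\cdot\tilde O\big(N^{3/4}/\sqrt\varepsilon\big).
$$
If in addition participation is steady, it is $T\cdot\tilde O\big(\sqrt N/\varepsilon\big)$.

*Proof.* See Appendix C. ∎

A *contact* is a pair $(i,t)$ such that agent $i$ receives a message in slot $t$. Each contact costs at least one bit.

**Theorem 2.** There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ be even, $N^{-1/2}\le\varepsilon\le c\sqrt N$ and $T\ge N$. Consider protocols that are $\varepsilon$-optimal in every slot and in which agents revise their decisions only when contacted. There are instances with $m=1$, satisfying Assumption 2, on which the expected number of contacts of every such protocol in the first $T$ slots is at least

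- (a) $cT\sqrt N/\varepsilon$, under Assumption 3 with steady participation;
- (b) $cTN^{3/4}/\sqrt\varepsilon$, under Assumption 3;
- (c) $cTN$, for $\varepsilon\le1/16$ and a deterministic sequence with one event per slot and at most $N$ active agents.

These bounds hold for any communication graph, even if the protocol knows all costs and all future events.

*Proof.* See Appendix D. ∎

Adding unused resources extends Theorem 2 to every $m$, which gives the following result.

**Corollary 1.** Under Assumptions 1–3, and for $N$, $\varepsilon$, $T$ as in Theorem 2, the optimal worst-case expected number of bits per slot is $N^{3/4}/\sqrt\varepsilon$ in general and $\sqrt N/\varepsilon$ under steady participation. Both statements hold up to a factor polynomial in $m$ and $\log N$.

**Remark 1.** Under steady participation, the range of $\varepsilon$ covers the whole transition. At $\varepsilon=N^{-1/2}$, solving again in every slot is already near-optimal. At $\varepsilon=\sqrt N$, $\tilde O(1)$ bits per slot suffice.

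**Remark 2.** Unlike the method of Du et al. (2026), Algorithm 1 uses a coordinator. If its messages are relayed along known routes of a strongly connected digraph of diameter $D$, the bit count grows by a factor $\tilde O(D)$. The cost of maintaining the routes is not included.

## 5. Conclusion

With bounded resource use, a permanent coordinator and independent participation, a convex allocation among $N$ agents can be kept within a constant of the optimal total cost while most agents hear nothing about a typical event. For fixed $m$, the optimal rate is about $\sqrt N$ bits per slot under steady participation and about $N^{3/4}$ under drift. The exact dependence on $m$ remains open, as does attaining these rates without a permanent coordinator.

## Appendix A. Proof of Lemma 1

*Cost.* Node 0 obtains an approximate value of $\Phi_V$ by announcing a price and adding up the agents' rounded values. By strong convexity, minimizing $\Phi_V$ and $\Phi_V-s^\top\lambda$ over $\Lambda$ to accuracy $\mu^6$ gives the prices of Steps 1 and 3. Part (a) shows that $\lambda_s\in\Lambda$.

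The gradient of $\Phi_V$ is $O(N/\mu)$-Lipschitz, so $\mathcal K_{\eta_k}$ contains the ball of radius $\mu$ about $\hat\lambda$. It lies in $\Lambda$, and by convexity approximate values of $\Phi_V$ give a weak membership oracle for it. The ellipsoid of Section 2 therefore approximates $w_{\eta_k}$ by a Euclidean norm within a factor $O(m^{3/2})$. Passing to an $\ell_1$ norm with a rational matrix gives (3).

In total there are $\tilde O(1)$ queries, each costing $\tilde O(1)$ bits per agent. The outputs have length $\tilde O(1)$.

*(a)* The vector $\lambda_s-\lambda^\circ$ is a subgradient of $r_i$ at $y_i^\circ+u_i^s$, and $r_i(y_i^\circ)=0$. This proves the first claim.

The price $\lambda_s$ maximizes $s^\top(\lambda-\lambda^\circ)-\Phi_V(\lambda)+\Phi_V(\lambda^\circ)$, and the maximum is positive because $s\ne0$. Suppose $\Phi_V(\lambda)-\Phi_V(\lambda^\circ)=a\eta_k$ with $a>1$. Then $\lambda^\circ+(\lambda-\lambda^\circ)/a\in\mathcal K_{\eta_k}$. Since $w_{\eta_k}(s)\le\eta_k$, the objective at $\lambda$ is at most zero. Hence $\lambda_s\in\mathcal K_{\eta_k}$, and $(\lambda_s-\lambda^\circ)^\top s\le w_{\eta_k}(s)\le\eta_k$.

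*(b)* Let $\lambda\in\mathcal K_{\eta_k}$. The Fenchel–Young inequality gives
$$
(\lambda-\lambda^\circ)^\top u_i^s\le r_i(y_i^\circ+u_i^s)+\mathcal D_i(\lambda).
$$
Since $\sum_iu_i^s=s$, part (a) shows that the positive parts of the left sides sum to at most $2\eta_k$. The left sides themselves sum to $s^\top(\lambda-\lambda^\circ)\ge-\eta_k$. Their absolute values therefore sum to at most $5\eta_k$.

It follows that $\sum_i|v^\top u_i^s|\le10\eta_k$ for every $v\in\mathcal K_{\eta_k}-\mathcal K_{\eta_k}$. By (3), each row of $M_k$ lies in $\chi(\mathcal K_{\eta_k}-\mathcal K_{\eta_k})$. Thus $\sum_i\|u_i^s\|_{(k)}\le10m\chi\eta_k$.

For $l\ge k$, convexity gives $w_{\eta_l}\le2^{l-k}w_{\eta_k}$, so $\|\cdot\|_{(l)}\le\chi2^{l-k}\|\cdot\|_{(k)}$. Replacing $u$ by $\hat u$ adds only $O(\chi N\mu)$.

*(c)* The polytope contains the constant vector $2^{-k}$ and has $m+2$ equality constraints. A vertex therefore has at most $m+2$ fractional entries. Its entries sum to $2^{-k}|V^+|$, so its support has size at most $2^{-k}|V^+|+m+2$. Finally, $|\mathcal S_k|=2m$ and $2^k\le2N$. ∎

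## Appendix B. Proof of Lemma 2

If $\tau>\sqrt N$, the left side is at most $36N\le36\tau\sqrt N$. Assume therefore that $\tau\le\sqrt N$.

*Step 1: the average influence of an agent.* For $W\subset\mathcal P$, let $\nu_W$ be the probability measure on $\Lambda$ with density proportional to $e^{-\Phi_W/\tau}$. Let $\sigma_i=\mathbf 1_{\{i\in V\}}$, and define
$$
J_i=\frac1\tau\Big(\int\phi_i\,d\nu_{V\setminus\{i\}}-\int\phi_i\,d\nu_{V\cup\{i\}}\Big).
$$
This quantity does not depend on $\sigma_i$. The density of $\nu_{V\setminus\{i\}}$ with respect to $\nu_{V\cup\{i\}}$ is $e^{Z_i}$, where $Z_i$ equals $\phi_i/\tau$ plus a constant. Hence
$$
J_i=\int(e^{Z_i}-1)Z_i\,d\nu_{V\cup\{i\}}\ge\frac12\int\min\{Z_i^2,1\}\,d\nu_{V\cup\{i\}}. \tag{5}
$$
Averaging over $\sigma_i$ gives
$$
\mathbb E\Big[(p_i-\sigma_i)\int\phi_i\,d\nu_V\Big]=\tau p_i(1-p_i)\,\mathbb EJ_i=\tau(1-p_i)\,\mathbb E[\sigma_iJ_i].
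$$
Summing over $i$,
$$
\tau\,\mathbb E\sum_{i\in V}(1-p_i)J_i\le\mathbb E\sup_{\lambda\in\Lambda}\sum_{i\in\mathcal P}(p_i-\sigma_i)\phi_i(\lambda)=O(\sqrt{mN}). \tag{6}
$$

To justify the last estimate, symmetrize with independent random signs. Given $V$, the process $\sum_{i\in V}\pm\phi_i(\lambda)$ vanishes at the origin and has sub-Gaussian increments of scale $\sqrt{|V|}\,\|\lambda-\lambda'\|$. Dudley's entropy bound on $\Lambda$ gives an expected supremum of $O(\sqrt{m|V|})$, and $\mathbb E|V|\le N$.

*Step 2: two properties of $\nu_V$.* Let $|V|\le10N$. Write
$$
e^{-(\Phi_V(\lambda)-\Phi_V(\lambda^\circ))/\tau}=\int_0^\infty\mathbf 1_{\{\lambda\in\mathcal K_{a\tau}\}}\,e^{-a}\,da .
$$
Thus $\nu_V$ is a mixture of the uniform laws on $\mathcal K_{a\tau}\cap\Lambda$. The mixing density is proportional to $e^{-a}v(a)$, where $v(a)$ is the volume of this set.

By convexity, $v(a)/a^m$ is nonincreasing. The mean of $a$ is then at most that of the density proportional to $a^me^{-a}$, which is $m+1$. Consequently,
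$$
\sum_{i\in V}\int\mathcal D_i\,d\nu_V\le(m+1)\tau. \tag{7}
$$

Since $v$ is nondecreasing, the values $a\ge1$ carry weight at least $1/e$. Under the uniform law on a convex body, a linear function with range of length $w$ has density at most $m/w$. Indeed, the body contains the two cones joining any level section to the two extreme points of the function. For $a\ge1$, the range of $y^\top\lambda$ has length at least $w_\tau(y)$. So for every vector $y$ and every real $z$,
$$
\nu_V\Big(|y^\top\lambda-z|\ge\frac{w_\tau(y)}{4m}\Big)\ge\frac1{2e}. \tag{8}
$$

*Step 3: conclusion.* For $i\in V$, there is a constant $z_i$ with $(y_i^{\circ\top}\lambda-z_i)/\tau=Z_i-\mathcal D_i/\tau$. Hence
$$
\min\{(y_i^{\circ\top}\lambda-z_i)^2/\tau^2,1\}\le2\min\{Z_i^2,1\}+2\mathcal D_i/\tau .
$$
Integrating against $\nu_V$ and using (5) and (8) gives
$$
\frac{\min\{w_\tau(y_i^\circ)^2,\tau^2\}}{32e\,m^2\tau^2}\le4J_i+\frac2\tau\int\mathcal D_i\,d\nu_V .
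$$
Multiply by $1-p_i$, sum over $i\in V$, and take expectations. Since $J_i\ge0$ always, (6) and (7) give the bound $O(m^2\tau\sqrt{mN}+m^3\tau^2)$. This is $O(m^3\tau\sqrt N)$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Accuracy

We first check that Step 4 of Algorithm 1 is feasible. The points $2^{-k}s$, $s\in\mathcal S_k$, are the vertices of the $\|\cdot\|_{(k)}$-ball of radius $\eta_0$. If the epoch is not aborted, each $U_s$ lies within $\eta_0/2$ of its vertex. Comparing support functions shows that the convex hull of the $U_s$ contains the ball of radius $\eta_0/2=L\rho$. This ball contains $-LR_k$.

At the end of each slot of the epoch, we therefore have
$$
S(t)+\sum_{i\in\mathcal A}\sum_s\omega_i^s\hat u_i^s=0,\qquad \sum_s\omega_i^s\le1 .
$$
Put $\omega_i^s=0$ for $i\notin\mathcal A$. For $i\in V^+(t)$, let $\tilde y_i=y_i^\circ+\sum_s\omega_i^su_i^s$. Let $\tilde G_i$ be the same convex combination of the values $G_i(y_i^\circ)$ and $G_i(y_i^\circ+u_i^s)$.

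Then $\|\sum_i\tilde y_i\|=O(N\mu)$. By Lemma 1(a) and (4),
$$
\sum_{i\in\mathcal A}\sum_s\omega_i^s\,r_i(y_i^\circ+u_i^s)\le\frac1L\sum_k\sum_{s\in\mathcal S_k}\alpha_s(\lambda_s-\lambda^\circ)^\top\!\!\sum_{i\in V^+(t_0)}\!\!\theta_i^su_i^s\le\eta_0+O(N\mu).
$$
The terms of departed agents could be added back because they are nonnegative. The definition of $r_i$ now gives
$$
\sum_{i\in V^+(t)}\tilde G_i\le-\Phi_{V(t)}(\lambda^\circ)+\eta_0+O(N\mu).
$$
By weak duality and (2), $-\Phi_{V(t)}(\lambda^\circ)$ exceeds the optimum of (1) by at most $O(N^2\mu)$.

It remains to account for rounding. An agent's responses to the announced prices are within $\mu$ of its exact responses. At all these points, $G_i$ has a subgradient of norm at most 4. So the implemented decision has cost at most $\tilde G_i+O(\mu)$, and its resource vector is within $O(\mu)$ of $\tilde y_i$.

The slack is then within $O(N\mu)$ of $\tilde y_0$, and $f_0(x_0)\le\tilde G_0+O(N\mu)$. The total excess is at most $\varepsilon/2+O(N^2\mu)\le\varepsilon$. The same argument with all weights equal to zero covers crowded slots.

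### C.2 Increments of the imbalance

Fix a deterministic slot $t_0$. Consider the epoch that *would* start there, whether or not the algorithm actually starts one. All events below are intersected with the event that $t_0$ is uncrowded. Write $\sigma_i$ and $p_i$ for the values at $t_0$, and set
$$
\beta_k=\frac{2^k}{\varepsilon\sqrt N}\ge\frac1N,\qquad \rho'=\frac\rho{4L}.
$$
Let $\gamma=1$ under steady participation and $\gamma=1/2$ otherwise. We claim that for fixed $t_0\le t_1<t_2\le t_0+N$, with $h=t_2-t_1$,
$$
\mathbb P\big(\|S(t_2)-S(t_1)\|_{(k)}>\rho'\big)=\tilde O(h\beta_k^\gamma). \tag{9}
$$
Here $\hat y_i$ is defined for the whole pool as the quantized response to $\hat\lambda$. Thus $S(t_2)-S(t_1)=\sum_i\xi_i\hat y_i$, where $\xi_i=\sigma_i(t_2)-\sigma_i(t_1)$.

*Switching probabilities.* By Assumption 3, $p_i(t)(1-p_i(t))$ grows by a factor of at most $1+1/N$ per slot. Divide the switching bound by the probability of the observed value of $\sigma_i$, and use independence across agents. For $t_0<t\le t_0+N$, this gives
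$$
\mathbb P\big(\sigma_i(t)\ne\sigma_i(t-1)\mid V(t_0)\big)\le\frac eN\big[(1-p_i)\sigma_i+p_i(1-\sigma_i)\big]. \tag{10}
$$

*Active agents.* Let $\psi_i=\min\{\|\hat y_i\|_{(k)}^2/\rho'^2,1\}$. By (3) and $\rho'\le\eta_k$,
$$
\psi_i\le\tilde O(\varepsilon^{-2})\big(\min\{w_{\eta_k}(y_i^\circ)^2,\eta_k^2\}+\mu^2\big).
$$
Lemma 2 then gives $\mathbb E\sum_i(1-p_i)\sigma_i\psi_i=\tilde O(N\beta_k)$.

*Inactive agents.* The numbers $\psi_i$ are determined by $\vartheta=(\hat\lambda,M_k)$. This pair lies in a fixed set $\Theta$ with $\log|\Theta|=\tilde O(1)$. We add to $\Theta$ one element with $\psi\equiv0$ for the crowded case. For fixed $\vartheta$, put
$$
X_\vartheta=\sum_i\psi_i\big[p_i(1-\sigma_i)-4(1-p_i)\sigma_i\big].
$$
For $p,\psi\in[0,1]$,
$$
(1-p)e^{\psi p/4}+pe^{-\psi(1-p)}\le(1-p)\Big(1+\frac{\psi p}2\Big)+p\Big(1-\frac{\psi(1-p)}2\Big)=1 .
$$
Hence $\mathbb Ee^{X_\vartheta/4}\le1$, and $\mathbb E\max_\vartheta X_\vartheta\le4\log|\Theta|$. It follows that $\mathbb E\sum_ip_i(1-\sigma_i)\psi_i=\tilde O(N\beta_k)$ as well. Combining both estimates with (10),
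$$
\mathbb E\sum_i\xi_i^2\psi_i=\tilde O(h\beta_k). \tag{11}
$$

*Cancellation.* Outside an event of probability $N^{-2}$,
$$
\Big\|\sum_i\xi_i\hat y_i\Big\|_{(k)}^2\le\Gamma\sum_i\xi_i^2\|\hat y_i\|_{(k)}^2, \tag{12}
$$
with a deterministic $\Gamma\ge1$ given as follows.

- In general, $\sum_i\xi_i^2$ is a sum of independent indicators with mean at most $h$. The Chernoff and Cauchy–Schwarz inequalities give $\Gamma=O(h+\log N)$.
- Under steady participation, the $\xi_i$ are independent and symmetric. Given their absolute values, their signs are independent and uniform. Apply Hoeffding's inequality to each row of $M_k$ for each fixed $\vartheta$, and take a union bound over $\Theta$. This gives $\Gamma=\tilde O(1)$.

If (12) holds and the increment exceeds $\rho'$, then $\sum_i\xi_i^2\psi_i\ge1/\Gamma$. By (11) and Markov's inequality, the probability in (9) is $\tilde O(h\beta_k)$ in the steady case and $\tilde O(h^2\beta_k)$ in general. A probability is at most its square root, so (9) follows.

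### C.3 Cost of one epoch

Let $h_0=\gcd(t_0,H)$. Call a slot a *$k$-overflow* if $\|R_l\|_{(l)}>\rho$ for all $l\ge k$.

Let $t$ be a $k$-overflow. Let $t'$ be the previous one, or $t_0$ if there is none. At the end of slot $t'$, the expression for $R_k$ equals zero with the updated coefficients. The coefficients of the tiers below $k$ have not changed since then. Therefore
$$
\rho<\|S(t)-S(t')\|_{(k)}+\sum_{i\text{ left }\mathcal A\text{ in }(t',t]}\ell_i,\qquad \ell_i=\sum_{l<k}\sum_{s\in\mathcal S_l}\|\hat u_i^s\|_{(k)} .
$$
The intervals $(t',t]$ of different $k$-overflows are disjoint. For each of them, one of the two terms exceeds $\rho/2$.

- **First term.** The interval splits into at most $2L$ dyadic intervals, and on one of them the increment exceeds $\rho'$. Summing (9) over all dyadic subintervals of $(t_0,t_0+h_0]$ bounds the expected number of these overflows by $\tilde O(h_0\beta_k^\gamma)$.
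- **Second term.** Lemma 1(b) gives $\sum_i\ell_i=\tilde O(\eta_k)$. By (10), each agent leaves $\mathcal A$ with conditional probability at most $eh_0/N$. The expected number of these overflows is $\tilde O(h_02^k/N)$.

By Lemma 1(c), calling on tier $k$ costs $\tilde O(N/2^k)$ bits. For $k=L-1$ this is $\tilde O(1)$, and a lower tier $k$ is called only at a $(k+1)$-overflow. Arrivals and departures cost $\tilde O(1)$ expected bits per slot. The expected cost of the epoch after its survey is thus
$$
\tilde O(h_0)\Big(1+\sum_k\frac N{2^k}\beta_k^\gamma\Big)=\tilde O(h_0N\beta_0^\gamma). \tag{13}
$$

An abort of type (a) is a 0-overflow. An abort of type (b) requires the agents removed from $\mathcal A$ to carry more than $\eta_0/2$ of some sum $\sum_i\theta_i^s\|\hat u_i^s\|_{(k)}$. By (4) and Lemma 1(b), each such sum is $\tilde O(\eta_0)$. By (10) and Markov's inequality, type (b) has probability $\tilde O(h_0/N)$. Hence
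$$
\mathbb P(\text{abort in Step 3})=\tilde O(h_0\beta_0^\gamma). \tag{14}
$$

### C.4 Total cost

Every actual epoch is the hypothetical epoch of its starting slot. We may therefore sum (13) and (14) over all $t_0<T$, which avoids conditioning on random restart times.

Since $\sum_{t_0<T}\gcd(t_0,H)=O(LT)$, the expected cost outside surveys is $\tilde O(TN\beta_0^\gamma)$. The expected number of aborts is $\tilde O(T\beta_0^\gamma)$. By the Chernoff bound, $\mathbb P(|V(t)|\ge j)\le e^{-j}$ for $j\ge10N$, so crowded slots change neither estimate.

At most $T/H+1$ epochs have nominal length $H$. A completed shorter epoch is followed by one whose nominal length is at least twice as large. So each abort or crowded slot accounts for at most $L$ shorter epochs. Each survey costs $\tilde O(N)$ bits, and the total expected cost is $\tilde O(TN\beta_0^\gamma)$.

Finally, $N\beta_0=\sqrt N/\varepsilon$ and $N\beta_0^{1/2}=N^{3/4}/\sqrt\varepsilon$. ∎

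## Appendix D. Proof of Theorem 2

Let $m=1$, $f_0=|\cdot|$, $A_i=1$, $n=N/2$ and $0<F\le n$. The pool has two kinds of agents.

- There are $n$ permanent agents, with $b_i=0$ and $f_i(x)=nx^2/(2F)$ on $[-1,1]$.
- There are $N$ transient agents, whose decisions are fixed at zero. Half have $b_i=1$ and half have $b_i=-1$.

Let $B(t)=\sum_ib_i\sigma_i(t)$. If $|B|\le F/2$, the cost exceeds the optimum by
$$
\frac n{2F}\sum_{i\text{ permanent}}\Big(x_i-\frac Bn\Big)^2+|x_0|-\frac BFx_0 .
$$
So $\varepsilon$-optimality forces $|x_0|\le2\varepsilon$ and $\sum_i(x_i-B/n)^2\le2F\varepsilon/n$.

Take two slots in which $|B|\le F/2$ and between which $B$ changes by an amount of size $z\ge16\varepsilon$. Suppose $q$ permanent agents are contacted after the first slot and up to the second. Only they can move, so the constraint and the Cauchy–Schwarz inequality give
$$
z-4\varepsilon\le\frac{qz}n+2\sqrt{\frac{2qF\varepsilon}n}.
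$$
Therefore
$$
q\ge n\min\Big\{\frac14,\ \frac{z^2}{32F\varepsilon}\Big\}. \tag{15}
$$

*(a)* Take $F=12\sqrt N$. Each transient agent starts active with probability $1/2$ and switches independently with probability $1/(4N)$ per slot. Assumption 3 holds, and participation is steady.

Let $z_0=\lceil16\varepsilon\rceil$ and $h=16z_0^2$. For small $c$ and large $N_0$, we have $h\le N/2$. Over $h$ slots, the change in $B$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance is
$$
v=\frac N2\Big(1-\big(1-\tfrac1{2N}\big)^h\Big)\ge\frac h8=2z_0^2,
$$
and its fourth moment is at most $3v^2+v$. By the Paley–Zygmund inequality, the change has size at least $z_0$ with probability at least $1/14$.

By Chebyshev's inequality, $|B|>F/2$ has probability at most $1/100$ at each end of the block. So with probability at least $1/20$, (15) forces $\Omega(z_0^2\sqrt N/\varepsilon)$ contacts in the block. Summing over consecutive blocks proves (a).

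*(b)* Keep $F=12\sqrt N$, and let $z_0=\lceil\sqrt{8F\varepsilon}\,\rceil$ and $h=32z_0$. For small $c$ and large $N_0$,
$$
\max\{8,16\varepsilon\}\le z_0\le\sqrt N/2 .
$$
For transient agents, let $p_i(t)=1/2+b_ia(t)$. Here $a(t)$ alternately rises from 0 to $2z_0/N$ and falls back to 0, linearly over phases of $h$ slots. Realize these probabilities by independent Markov chains that switch only in the direction in which $p_i$ is moving. The switching probability is $1/(16N)$ per slot, so Assumption 3 holds.

Within a phase, all switches move $B$ in the same direction. Their number is binomial with mean $2z_0$, and it is at least $z_0$ with probability at least $3/4$. Moreover, $B(t)$ has mean in $[0,\sqrt N]$ and variance at most $N/4$. Hence $|B|>F/2$ has probability at most $1/100$ at each end of the phase.

By (15), each phase requires $n/4$ contacts with probability at least $1/2$. This amounts to $\Omega(N/z_0)=\Omega(N^{3/4}/\sqrt\varepsilon)$ expected contacts per slot.

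*(c)* Take $F=2$. Let one transient agent switch in every slot while the others stay inactive. Then (15) applies with $z=1$ and forces $n/4$ contacts in every slot after the first. ∎
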